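\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Ex}{\mathbb{E}\,}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\var}{\mathrm{Var}\,}
\newcommand{\asvar}{\sigma_{\mathrm{as}}^{2}(f)}
\newcommand{\est}{\hat\theta_{n}^{\textup{reg-seq}}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{ass}[thm]{Assumption}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{A short proof of the mean square error bound\\
for regenerative MCMC via reversal of tours}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A regenerative-sequential MCMC algorithm runs a Markov chain until its first
regeneration after a prescribed time. {\L}atuszy\'nski, Miasojedow and Niemiro
bounded the mean square error and the expected cost of this algorithm, using
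Wald's two identities and Lorden's inequality for the overshoot. In this note
both bounds are obtained from one expansion of a square, under the same
assumptions and with the same constants. For the error, the cross term
vanishes. For the cost, it is evaluated by listing the completed tours in
reverse order. No result of renewal theory is invoked.
\end{abstract}

\section{Introduction}\label{sec_intro}

Let $\pi$ be a probability distribution on a space $\X$ and let $f$ be a
$\pi$-integrable function. Markov chain Monte Carlo (MCMC) approximates
\[
  \theta:=\pi f=\int_\X f(x)\,\pi(\mathrm{d}x)
\]
by averaging $f$ along a chain $(X_i)_{i\geq0}$ which leaves $\pi$ invariant.
Under a minorization condition, the splitting method of \cite{AN,Num} provides
random times $0=T_0<T_1<\cdots$ which cut the trajectory into i.i.d.\ tours.
{\L}atuszy\'nski, Miasojedow and Niemiro \cite{LMN,LMN09} proposed to choose a
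level $n>0$ and to finish the tour in progress at time $n$. This leads to the
regenerative-sequential estimator
\begin{equation}\label{eq_est}
  \est:=\frac{1}{T_{R(n)}}\sum_{i=0}^{T_{R(n)}-1}f(X_i),
  \qquad R(n):=\min\{r: T_r>n\}.
\end{equation}
Their main result \cite[Theorem 3.3]{LMN} bounds the mean square error (MSE) of
\eqref{eq_est} and the expected length of the run. The same estimates are the
central step in their analysis of fixed length averages \cite{LMN13}.

The proof in \cite{LMN} quotes two identities of Wald and the inequality of
Lorden \cite{Lor}. The latter carries the difficulty, since the bound on the
length of the run is exactly Lorden's inequality for the renewal process
$(T_k)$. Other proofs of that inequality were given by Carlsson and Nerman
\cite{CN} and by Chang \cite{Cha}. The simplest we know is that of \cite{CN},
which combines subadditivity of the renewal function with the stationary
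version of the renewal process.

Our proof needs neither. We expand the square of a stopped sum, as in the
textbook proof of Wald's second identity \cite[Section 5.3]{CT}, but we do not
centre the summands. This computation is needed for the MSE in any case.
Applied to the lengths of the tours it also bounds the cost, because of one
symmetry: the tours completed by time $n$ are equally likely to occur in the
opposite order. The symmetry itself is an instance of the well-known
exchangeability of renewal intervals given their number, see e.g.\ \cite{HJW}.
The idea of closing the argument with a second moment and Jensen's inequality
is Lorden's. What we contribute is the combination, which we have not found in
the literature.

Section \ref{sec_reg} fixes the setting. The theorem is stated and proved in
Section \ref{sec_main}, and Section \ref{sec_other} compares the argument with
earlier ones. The Appendix proves the standard formula for the mean of a block
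sum, which \cite{LMN} quotes as background.

\section{Regenerative simulation}\label{sec_reg}

We keep the framework and notation of \cite{LMN}. The space $\X$ is Polish, and
the transition kernel $P$ of the chain is $\pi$-irreducible with $\pi P=\pi$.

\begin{ass}[Small Set]\label{as_small}
For some Borel set $J$ with $\pi(J)>0$, some $\beta>0$ and some probability
measure $\nu$, we have $P(x,\cdot)\geq\beta\,\Ind(x\in J)\,\nu(\cdot)$ for all
$x\in\X$.
\end{ass}

Put $s(x):=\beta\,\Ind(x\in J)$ and $K(x,\cdot):=P(x,\cdot)-s(x)\nu(\cdot)$.
The split chain makes a step from $x$ as follows. With probability $s(x)$ it
draws the new state from $\nu$, and the time of the new state is then called a
regeneration time. Otherwise it draws the new state from
$K(x,\cdot)/(1-s(x))$.

As in \cite{LMN}, we take $X_0\sim\nu$ and $T_0:=0$. For another initial
distribution one discards the path before the first regeneration and counts
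time from there. Let $T_1<T_2<\cdots$ be the subsequent regeneration times. The
chain starts afresh at each of them, so the tours
$(X_{T_{k-1}},\dots,X_{T_k-1})$, $k\geq1$, are i.i.d. Write
\[
  \tau_k:=T_k-T_{k-1},\qquad m:=\Ex\tau_1,\qquad
  \Xi_k(g):=\sum_{i=T_{k-1}}^{T_k-1}g(X_i).
\]
Kac's formula (see Appendix) says that $m<\infty$ and that
\begin{equation}\label{eq_kac}
  \Ex\Xi_1(g)=m\,\pi g\qquad\text{for every $\pi$-integrable $g$.}
\end{equation}
In particular $\Ex\Xi_1(\bar f)=0$, where $\bar f:=f-\theta$.

\section{Results for the regenerative-sequential estimator}\label{sec_main}

We make the standing assumptions of \cite{LMN}, namely $\Ex\Xi_1(f)^2<\infty$
and $\Ex\tau_1^2<\infty$, and we set
\[
  \asvar:=\frac{\Ex\Xi_1(\bar f)^2}{m},\qquad
  C_0:=\frac{\Ex\tau_1^2}{m}=\frac{\var\tau_1}{m}+m.
\]

\begin{thm}[{\cite[Theorem 3.3]{LMN}}]\label{th_main}
Under Assumption \ref{as_small}, for every $n>0$,
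\[
  \textup{(i)}\quad \Ex(\est-\theta)^2\leq\frac{\asvar}{n^2}\,\Ex T_{R(n)},
  \qquad\qquad
  \textup{(ii)}\quad \Ex T_{R(n)}\leq n+C_0 .
\]
\end{thm}

Inserting (ii) into (i) and applying Chebyshev's inequality gives the bounds
used for confidence intervals.

\begin{cor}[{\cite[Corollary 3.4]{LMN}}]
Under Assumption \ref{as_small}, for all $n>0$ and $\varepsilon>0$,
\[
  \Ex(\est-\theta)^2\leq\frac{\asvar}{n}\Big(1+\frac{C_0}{n}\Big),\qquad
  \Pb(|\est-\theta|>\varepsilon)\leq
  \frac{\asvar}{n\varepsilon^2}\Big(1+\frac{C_0}{n}\Big).
\]
\end{cor}

\begin{proof}[Proof of Theorem \ref{th_main}]
Write $R=R(n)$ and note that $R\leq n+1$, because $\tau_k\geq1$. Let $(\eta_k)$
be either of the sequences $(\tau_k)$ and $(\Xi_k(\bar f))$, and put
$S_k:=\eta_1+\dots+\eta_k$, $S_0:=0$. Telescoping gives
\[
  S_R=\sum_{0\leq k\leq n}\Ind(R>k)\,\eta_{k+1},\qquad
  S_R^2=\sum_{0\leq k\leq n}\Ind(R>k)\,\big(\eta_{k+1}^2+2\eta_{k+1}S_k\big).
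\]
These are finite sums of integrable terms. Both $S_k$ and the event
$\{R>k\}=\{T_k\leq n\}$ are determined by the first $k$ tours, and $\eta_{k+1}$
is independent of those tours. Hence
\begin{equation}\label{eq_square}
  \Ex S_R=\Ex\eta_1\,\Ex R,\qquad
  \Ex S_R^2=\Ex\eta_1^2\,\Ex R+2\,\Ex\eta_1\;\Ex\sum_{k=0}^{R-1}S_k .
\end{equation}
In particular $\Ex T_R=m\,\Ex R$.

\smallskip
(i) Take $\eta_k=\Xi_k(\bar f)$. Then $\Ex\eta_1=0$, so \eqref{eq_square} reads
$\Ex S_R^2=m\,\asvar\,\Ex R=\asvar\,\Ex T_R$. The claim follows, since
$\est-\theta=S_R/T_R$ and $T_R>n$.

\smallskip
(ii) Fix $r\geq1$ and reverse the order of $\tau_1,\dots,\tau_{r-1}$, leaving
$\tau_r$ in place. This preserves the law of $(\tau_1,\dots,\tau_r)$ and the
event $\{R=r\}=\{T_{r-1}\leq n<T_r\}$. For $0\leq k\leq r-1$ it turns $T_k$
into $T_{r-1}-T_{r-1-k}$. Therefore
\[
  \Ex\big[(T_k+T_{r-1-k})\,\Ind(R=r)\big]=\Ex\big[T_{r-1}\,\Ind(R=r)\big].
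\]
Summing over $k=0,\dots,r-1$ and then over $r$, we get
\begin{equation}\label{eq_rev}
  2\,\Ex\sum_{k=0}^{R-1}T_k=\Ex[R\,T_{R-1}]\leq n\,\Ex R .
\end{equation}
Now \eqref{eq_square} with $\eta_k=\tau_k$ yields
\[
  (\Ex T_R)^2\leq\Ex T_R^2\leq(\Ex\tau_1^2+mn)\,\Ex R=(C_0+n)\,\Ex T_R ,
\]
and it remains to divide by $\Ex T_R\in(0,\infty)$.
\end{proof}

\begin{remark}
The only inequalities used in (ii) are $\var T_R\geq0$ and $T_{R-1}\leq n$. If
we keep the equality in \eqref{eq_rev}, substitute it in \eqref{eq_square} and
divide by $\Ex T_R=m\,\Ex R$, we obtain the exact cost:
\[
  \Ex T_R=n+C_0-\frac{\var T_R}{\Ex T_R}-\frac{\Ex[R\,(n-T_{R-1})]}{\Ex R}.
\]
Both subtracted terms vanish when $\tau_1$ is a constant which divides $n$, so
(ii) can hold with equality.
\end{remark}

\section{Remarks on other proofs}\label{sec_other}

Part (i) is argued as in \cite{LMN}, except that the two identities of Wald are
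derived in \eqref{eq_square} instead of being quoted. The saving lies in part
(ii), where the only new step is \eqref{eq_rev}. We list what the earlier
proofs require at this point. Let $U(t):=\sum_{k\geq0}\Pb(T_k\leq t)$ for real
$t$, and let $\Delta(t):=T_{R(t)}-t$ for $t\geq0$.

\subsection{Lorden's argument}

The proof in \cite{Lor} is the closest to ours. It treats the overshoot as a
process in $t$. It computes the area under the sawtooth graph of $\Delta$ over
$[0,n]$, and takes expectations with Wald's identity for $\sum\tau_k^2$. A
separate argument, which restarts the process at a passage time, shows that
$t\mapsto\Ex\Delta(t)$ is subadditive. Integration then gives
\[
  \int_0^n\Ex\Delta(t)\,\mathrm{d}t\geq\frac n2\,\Ex\Delta(n),
\]
and Jensen's inequality leads to a quadratic inequality for $\Ex\Delta(n)$.

The displayed bound is equivalent to the inequality in \eqref{eq_rev}. Reversal
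gives it directly, without subadditivity and without reference to any level
other than $n$. The computation of the area is replaced by \eqref{eq_square},
which is already available from part (i).

\subsection{Stationary delays and coupling}

Carlsson and Nerman \cite{CN} introduce independent random variables $Y$ and
$Y'$ with density $\Pb(\tau_1>y)/m$, $y>0$. Their argument is
\[
  U(n)\leq\Ex U(n+Y-Y')+\Ex U(Y'-Y)=\frac{n+2\,\Ex Y}{m}=\frac{n+C_0}{m}.
\]
This line rests on three facts, each of which needs its own proof: the
subadditivity of $U$ on the whole real line, the stationarity identity
$\Ex U(t-Y)=t/m$ for $t\geq0$, and the formula $\Ex Y=C_0/2$. (For the lattice
case, which is the one needed here, see \cite[Section 3.1]{BIMR}.) None of them
helps with part (i), and Wald's first identity is still needed to pass from
$U(n)$ to $\Ex T_{R(n)}$. In our proof, one permutation of finitely many i.i.d.\
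variables takes the place of these three facts and of the auxiliary variables.

Chang \cite{Cha} derives Lorden's inequality from stochastic orderings obtained
by coupling. That method also controls tails and higher moments of the
overshoot, and \cite{Lor} also treats increments of both signs. These
extensions play no part in Theorem \ref{th_main}, and we do not reprove them.

\section*{Appendix}

For completeness we give a standard proof of Kac's formula \eqref{eq_kac}, cf.\
\cite[Chapter 10]{MT}. By the construction of the split chain,
$\Pb(X_i\in A,\ \tau_1>i)=\nu K^i(A)$. Thus the measure
$\mu:=\sum_{i\geq0}\nu K^i$ satisfies $\mu g=\Ex\Xi_1(g)$ for $g\geq0$, and
$\mu=\nu+\mu K$.

Put $c:=\pi s=\beta\pi(J)>0$. Stationarity reads $\pi=c\nu+\pi K$, and
iterating this equation gives $\pi\geq c\mu$. Hence $m=\mu(\X)<\infty$, and so
$\mu s=\sum_{i\geq0}\Pb(\tau_1=i+1)=1$. The nonnegative measure
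$\rho:=\pi-c\mu$ therefore satisfies $\rho s=0$ and $\rho K=\rho$. It follows
that $\rho P=\rho$, and that $\rho P^i(J)=\rho(J)=0$ for all $i$. By
irreducibility $\sum_iP^i(x,J)>0$ for every $x$, which forces $\rho=0$. So
$\mu=\pi/c$, and comparing total masses gives $\mu=m\pi$. Splitting $g$ into
its positive and negative parts yields \eqref{eq_kac}.

\end{document}
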